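# A Complexity Dichotomy for Uniform Task Allocation on Hereditary Classes of Multicore Clusters with Finitely Many Communication Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uniform-cost new task allocation problem (UCNTAP), all pairs of tasks communicate equally, and the sum of execution and communication costs is minimized. The problem is known to be a convex cost flow problem when there is one intranode cost and it is at least the internode cost. We allow an arbitrary matrix of core-to-core costs, with entries from a fixed finite set of integers. Each core runs at most one task, and execution costs are integers. For every class of clusters closed under deleting cores, we prove that (1) if the class contains one of finitely many explicit families, the UCNTAP is strongly NP-hard, and (2) otherwise it can be solved exactly in randomized polynomial time. In the second case, every cost matrix in the class is the sum of a signed hierarchical matrix and a matrix with boundedly many core types. Every tractable class reduces to exact matching, and one of them is equivalent to it. The criterion is decidable for classes given by finitely many forbidden subclusters. With linear costs in unary, it also classifies quadratic optimization over spanning trees of multigraphs and over bases of rational matrices.

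## 1. Introduction

On a multicore cluster, the cost of a message depends on the two cores that exchange it. They may share a chip, a node, a rack, or only the network [1]. Nearby cores have short links, but they also contend for shared resources, so proximity can lower the cost or raise it.

Yang [2] added an intranode communication cost to the classical task allocation problem and asked how it affects the complexity. In the uniform-cost version, the UCNTAP, two tasks pay $I_0$ on the same node and $c_0$ on different nodes. If $I_0\ge c_0$, the problem is a convex cost flow problem. This settles one kind of machine and suggests two questions: (1) on exactly which machines is the problem tractable, and (2) does convex cost flow account for all of them?

We answer both questions for clusters whose communication costs come from a fixed finite set of integers, with at most one task per core and integer execution costs. The answer covers every *hereditary* class of clusters, that is, every class closed under deleting cores. This closure is natural because large execution costs can disable any core. The class need not have a finite description.

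Only two configurations, which we call *ladders* and *stacks*, cause hardness. If their length is bounded in a class, every cost matrix in it splits into two parts. One is a hierarchy in which each core carries a sign. The other depends only on a bounded number of core types. The signs lead from flow to nonbipartite matching, and the types lead to exact matching. The main step is the structure theorem that produces this splitting (Theorem 5), and the classification is Theorem 7.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the classification. Section 5 treats particular machines and a related problem, and Section 6 concludes.

## 2. Related Work

The network flow approach to task allocation goes back to Stone [3]. Fernandez de la Vega and Lamari [4] studied constant communication between all tasks, and Yang [2] introduced the intranode cost. Bender et al. [5] gave approximation algorithms for choosing processors of small total pairwise distance in a mesh.

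Theorem 4 of [2] asserts that the problem stays polynomial for task-dependent costs with $I_{ij}\ge c_{ij}$. This cannot hold unless P = NP. With two nodes, no execution costs, $c_{ij}=0$, and $(I_{ij})$ an adjacency matrix, the problem is maximum cut. The flow with gains used in [2] must be integral, which polynomial algorithms for generalized flow do not guarantee. We therefore keep the tasks uniform and let the machine vary.

The closest general results come from discrete convexity and valued constraint satisfaction. Hirai and Murota [6] characterized quadratic M-convex functions by tree metrics. Cooper and Živný [7] solved convex costs on cross-free families by flows and classified problems defined by the cost patterns allowed on triangles. Hirai et al. [8] found a larger tractable class through M-convex intersection. Our signs are the same change of variables as in the substitutes and complements of Sun and Yang [9]. Berstein and Onn [10] gave a randomized algorithm for optimizing a function of a fixed number of totals over bipartite matchings. Deza and Onn [11] related degree-dependent costs to exact matching. Our algorithm combines these ideas with the reduction of bidirected flow to matching [12]. We know of no earlier result showing that such methods cover every tractable hereditary class of cost matrices.

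Our structure theorem uses the double-limit view of stability, explained by Ben Yaacov [13]. Excluding ladders alone gives approximate decompositions [14], whereas we need an exact one. Related obstruction theorems characterize bounded shrub-depth [15] and, for finitely defined classes, bounded treewidth [16].

## 3. Preliminaries

Fix a finite set $V$ of integers. A *cluster* is a nonempty set $P$ of $N$ cores with costs $D(p,q)=D(q,p)\in V$ for $p\ne q$. A class $\mathcal C$ of clusters is *hereditary* if it is closed under renaming and deleting cores.

An instance of UCNTAP($\mathcal C$) consists of a cluster in $\mathcal C$, a set of $n\le N$ tasks, and integer execution costs $e_{ip}$ written in binary. An *assignment* $Z=(z_1,\dots,z_n)$ places the tasks on distinct cores. We minimize
$$C(Z)=\sum_i e_{iz_i}+\sum_{i<j}D(z_i,z_j). \tag{1}$$
We put $x_p=1$ if core $p$ is used and $x_p=0$ otherwise. The UCNTAP of [2] is obtained by giving each node $n$ identical cores.

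In reductions we declare a task *eligible* for certain cores only. This is enforced by a sufficiently large, polynomially bounded execution cost on the other cores.

A triple $(a,b,c)$ of numbers is *balanced* if $abc\ge0$ and the smallest of $|a|,|b|,|c|$ occurs at least twice. Thus a triple with two zeros is balanced, and a triple with exactly one zero is not. A symmetric integer matrix $U$ is *balanced* if $(U(p,q),U(p,r),U(q,r))$ is balanced for all distinct $p,q,r$.

A *decomposition with $\kappa$ types* is a representation
$$D(p,q)=U(p,q)+r(\tau_p,\tau_q)\qquad(p\ne q), \tag{2}$$
where $U$ is balanced, $\tau_p\in\{1,\dots,\kappa\}$, and $r$ is a symmetric integer matrix.

An *obstruction of length $t$* is a cluster of one of the following two kinds.

- A *ladder* has cores $p_1,\dots,p_t,q_1,\dots,q_t$. All costs $D(p_i,p_j)$ are equal, and so are all costs $D(q_i,q_j)$. For some $a>b$, we have $D(p_i,q_j)=a$ if $i\le j$ and $D(p_i,q_j)=b$ if $i>j$.
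- A *stack* has cores $(i,j)$ with $1\le i\le t$ and $j\in\{1,2,3\}$. The cost between $(i,j)$ and $(i',l)$ is $A_{jl}$ if $i=i'$ and $B_{jl}$ if $i\ne i'$. Here $A$ and $B$ are symmetric, and $(A_{12}-B_{12},\,A_{13}-B_{13},\,A_{23}-B_{23})$ is not balanced.

Fixing the costs and letting $t$ vary gives a *family* of obstructions. There are at most $|V|^4+|V|^9$ families.

*Exact Matching* asks whether a graph with red and blue edges has a perfect matching with a prescribed number of red edges. It can be solved in randomized polynomial time [17]. We also use the polynomial solvability of minimum weight perfect matching [12], and the NP-completeness of Exact Cover by 3-Sets and 3-Dimensional Matching [18].

## 4. Main Results

Sections 4.1 and 4.2 treat the hard and the tractable clusters. Section 4.3 shows that no other case occurs, and Section 4.4 states the dichotomy.

### 4.1. Complexity Analysis of the Obstructions

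**Theorem 1.** *If a hereditary class $\mathcal C$ contains a family of ladders, then UCNTAP($\mathcal C$) is strongly NP-hard.*

*Proof.* (1) *Constructing the instance.* Let $S_1,\dots,S_t$ be 3-element sets that cover a ground set, and put $c=a-b>0$. From a ladder of length $5t$, keep for each $i$ the group of cores
$$q_{5i-4},\quad p_{5i-3},\ p_{5i-2},\ p_{5i-1},\quad q_{5i}.$$
Label its three $p$-cores with the elements of $S_i$. Each element is a task, eligible for the cores bearing its label, with execution cost $ci$ in group $i$. Each group also has a selector task, eligible for $q_{5i-4}$ at cost $c$ and for $q_{5i}$ at cost $0$.

(2) *Evaluating the cost.* The numbers of used $p$-cores and $q$-cores are fixed. Up to a constant, the communication cost is therefore $c$ times the number of used pairs $(p_i,q_j)$ with $i\le j$.

An element task in group $i$ pays $c(t-i)$ to the selectors of later groups. With its execution cost, this gives the constant $ct$. If group $i$ holds $X_i$ element tasks, its selector contributes $c$ or $cX_i$, so the better choice costs $c\min(1,X_i)$. The optimum is thus a known constant plus $c$ times the size of a smallest set cover. This decides Exact Cover by 3-Sets. □

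**Theorem 2.** *If a hereditary class $\mathcal C$ contains a family of stacks, then UCNTAP($\mathcal C$) is strongly NP-hard.*

*Proof.* (1) *Analyzing three cores.* Let $(a,b,c)$ be the unbalanced triple of the stack, and define
$$f(s)=as_1s_2+bs_1s_3+cs_2s_3\qquad(s\in\{-1,1\}^3).$$
We claim that $f$ has exactly two minimizers, $\xi$ and $-\xi$.

If $abc<0$, exactly two sign vectors make all three terms negative. Otherwise we may assume $|a|<\min(|b|,|c|)$. The two vectors that make the last two terms negative give at most $|a|-|b|-|c|$. Every other vector gives at least $-|a|-\bigl||b|-|c|\bigr|$, which is larger.

(2) *Constructing the instance.* Take an instance of 3-Dimensional Matching with triples $1,\dots,t$, in which each element $g$ lies in $d_g\ge1$ triples. Use the stack of length $t$. If $g$ belongs to coordinate $j$, reserve for it the cores $(i,j)$ such that triple $i$ contains $g$. Create one task if $\xi_j=1$ and $d_g-1$ tasks if $\xi_j=-1$. These tasks are eligible for the reserved cores at cost $0$.

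Put $s_{ij}=2x_{(i,j)}-1$. The feasible sign patterns are exactly those in which each element has precisely one reserved core $(i,j)$ with $s_{ij}=\xi_j$.

(3) *Evaluating the cost.* The totals $n_j=\sum_i x_{(i,j)}$ are fixed. The communication cost is
$$\sum_i\sum_{j<l}(A_{jl}-B_{jl})\,x_{(i,j)}x_{(i,l)}+\sum_{j<l}B_{jl}n_jn_l+\sum_jB_{jj}\binom{n_j}{2}.$$
Since $4xx'=ss'+2x+2x'-1$, this is a known constant plus $\frac14\sum_i f(s_{i1},s_{i2},s_{i3})$. The last sum equals $tf(\xi)$ exactly when every row of signs is $\xi$ or $-\xi$. Such a pattern is feasible exactly when the rows equal to $\xi$ form a perfect 3-dimensional matching. □

### 4.2. Complexity Analysis of Decomposable Clusters

A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma 3.** *For a balanced matrix $U$, there are signs $\sigma_p\in\{-1,1\}$, a laminar family $\mathcal L$ of sets of cores, and positive integers $\lambda_S$ such that*
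$$U(p,q)=\sigma_p\sigma_q\sum_{S\in\mathcal L:\ p,q\in S}\lambda_S\qquad(p\neq q).$$

*Proof.* For each integer $h\ge1$, the relation "$p=q$ or $|U(p,q)|\ge h$" is transitive, because the smallest absolute value in a triple occurs twice. The classes with at least two cores, taken over all $h$, form $\mathcal L$. Let $\lambda_S$ count the values of $h$ for which $S$ is a class. This represents $|U|$.

In each class for $h=1$, fix a core $u$. Put $\sigma_u=1$, and put $\sigma_p=\operatorname{sgn}U(u,p)$ for its other cores. The product condition on $u,p,q$ gives $\operatorname{sgn}U(p,q)=\sigma_p\sigma_q$. □

**Theorem 4.** *Suppose that a decomposition (2) is given in which $\kappa$ and the entries of $r$ are bounded by constants. Then the UCNTAP reduces in deterministic polynomial time to polynomially many instances of Exact Matching. If $\kappa=1$, it can be solved in deterministic polynomial time.*

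*Proof.* (1) *Reducing the execution costs.* Ignore communication, and add a dummy task of cost zero that occupies the $N-n$ idle cores. An integral optimal dual solution of this transportation problem gives nonnegative integer reduced costs $\bar e$ with
$$\sum_i e_{iz_i}=e^*+\sum_i\bar e_{iz_i}+\sum_{p\text{ idle}}\bar e_{0p},$$
where $e^*$ is the minimum execution cost.

The communication costs of two assignments differ by at most $W=n^2\max_{v\in V}|v|$. Hence no optimal assignment incurs a reduced cost above $W$. This remains true after capping all reduced costs at $W+1$, so capping preserves the optimal assignments. We replace $e_{ip}$ by the difference of the capped values of $\bar e_{ip}$ and $\bar e_{0p}$. All costs are now polynomially bounded.

(2) *Rewriting the communication cost.* Apply Lemma 3. Put $y_p=x_p$ if $\sigma_p=1$ and $y_p=1-x_p$ otherwise. Write $S^-$ for the set of negative cores of $S$, and $y(S)=\sum_{p\in S}y_p$. Then $\sum_{p\in S}\sigma_px_p=y(S)-|S^-|$, and
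$$\sum_{p<q}U(p,q)x_px_q=\sum_{S\in\mathcal L}\lambda_S\left[\binom{y(S)-|S^-|}{2}-x(S^-)\right], \tag{3}$$
where $\binom s2=s(s-1)/2$ for every integer $s$. We absorb the linear terms $-\lambda_Sx(S^-)$ into the execution costs.

(3) *Transforming the problem into a matching problem.* For each $b\in\{0,\dots,N\}$, build a graph $G_b$ as follows.

- Each task $i$ is a vertex, joined to a vertex $a_p$ for every core $p$ by an edge of weight $e_{ip}$.
- Each core has an *outlet*. For a negative core this is $a_p$ itself. For a positive core it is a new vertex joined to $a_p$.
- Each $S\in\mathcal L$ has $|S|$ *slots*. A slot consists of an *entrance* and an *outlet*, joined by an edge.
- The *parent* of a core is the smallest set of $\mathcal L$ containing it. The parent of a slot of $S$ is the smallest set of $\mathcal L$ properly containing $S$. An outlet with parent $S$ is joined to the $j$th entrance of $S$ with weight $\lambda_S(j-1-|S^-|)$, for every $j$.
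- There are $b$ sink vertices, joined to all outlets that have no parent.

Unspecified weights are zero.

A perfect matching of $G_b$ defines an assignment. The outlet of $p$ is matched to an entrance or a sink exactly when $y_p=1$. A slot is either matched internally or *busy*, with both vertices matched externally. By induction up the laminar family, $S$ has exactly $y(S)$ busy slots, and $y(P)=b$.

Conversely, every assignment with $y(P)=b$ extends to a perfect matching, with any choice of $y(S)$ busy slots in each $S$. The entrance weights increase with $j$, so the cheapest choice costs
$$\lambda_S\binom{y(S)-|S^-|}{2}-\lambda_S\binom{-|S^-|}{2}.$$
By (3), the least weight of a matching that defines $Z$ is, up to a known constant, the cost (1) with $U$ in place of $D$. If $\kappa=1$, the rest of (1) is constant, and $N+1$ minimum weight perfect matching computations solve the problem.

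(4) *Accounting for the types.* In general, the contribution of $r$ depends only on the number of used cores of each type. Add a constant to all edge weights of $G_b$ to make them nonnegative, and let $M$ exceed their sum. Add $M(n+1)^{\tau_p-1}$ to each edge between a task and $a_p$. The new weight of a perfect matching determines both its old weight and the $\kappa$ counts, and it is polynomially bounded.

Replace each edge of weight $w$ by a path of $2w+1$ edges, with $w$ of the odd-numbered edges red and all others blue. Exact Matching now determines which weights are attained. We choose the value of $b$ and the attained weight that give the least total cost. A corresponding matching is recovered by trying to delete the edges one at a time. □

### 4.3. Structure of Clusters without Long Obstructions

Fix an integer $\omega\notin V$ and put $D(p,p)=\omega$. Given cores $a_1,\dots,a_k$, called *anchors*, the *profile* of a core $p$ is $(D(p,a_1),\dots,D(p,a_k))$. Anchors may repeat.

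**Theorem 5.** *For every $V$ and $t$ there is a $k$ with the following property. Every cluster that contains no obstruction of length $t$ has a decomposition (2) in which the types are the profiles for some $k$ anchors, and all entries of $r$ lie in $[-k,k]$.*

*Proof.* (1) *Passing to an infinite cluster.* Describe a cluster by one binary relation for each value in $V$. For fixed $k$, the conclusion is a first-order sentence $\varphi_k$, since there are finitely many possible matrices $r$. Also, $\varphi_k$ implies $\varphi_{k+1}$, and the absence of obstructions of length $t$ is first-order.

Suppose the theorem fails. The compactness and Löwenheim–Skolem theorems then give a countable cluster $(P,D)$ that has no obstruction of length $t$ and satisfies no $\varphi_k$. It is infinite, since in a finite cluster every core can be an anchor. We show that it does satisfy some $\varphi_k$.

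Identify each core $p$ with its row $D(p,\cdot)$. Let $K$ be the closure of $P$ in the compact metrizable space $(V\cup\{\omega\})^P$. Because of the value $\omega$, distinct cores have distinct rows, each core is isolated in $K$, and points of $K\setminus P$ take values only in $V$. A continuous integer-valued function on $K$ or $K\times K$ is bounded and depends on finitely many coordinates.

(2) *Extending the costs to $K$.* Let $u,v\in K\setminus P$, and take cores $p_i\to u$ and $q_i\to v$. Suppose that $v(p_i)=a$ infinitely often and $u(q_i)=b$ infinitely often. Pass to subsequences on which these equalities hold and on which $u(p_i)$ and $v(q_i)$ are constant.

Now select terms $p_1,q_1,p_2,q_2,\dots$ in this order, each agreeing with its limit at all cores selected before it. These cores are distinct. The costs among the $p_i$ are constant, and so are those among the $q_i$. Moreover, $D(p_i,q_j)$ equals $a$ for $i\le j$ and $b$ for $i>j$. If $a>b$, this is a ladder. If $a<b$, the cores $p_{t+2-i}$ and $q_{t+1-i}$, for $1\le i\le t$, form a ladder.

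Hence $a=b$, and we may define
$$D(u,v)=\lim_i v(p_i)=\lim_i u(q_i),$$
independently of the sequences. For a core $p$, put $D(u,p)=D(p,u)=u(p)$. The extended function is symmetric and continuous in each argument separately.

The map $u\mapsto D(u,\cdot)$ is injective, and there are only countably many continuous integer-valued functions on $K$. So $K$ is countable.

For a symmetric function $F$ and a triple $T=(u,v,w)$, write $F(T)=(F(u,v),F(u,w),F(v,w))$. Call a pair or triple of points *proper* if no core is repeated in it. Points outside $P$ may be repeated. We need two facts.

**(A)** *Every proper triple $T$ is a limit of triples $T_i$ of distinct cores with $D(T_i)=D(T)$.*

To see this, replace the entries outside $P$ one at a time by nearby new cores. Separate continuity preserves the three costs.

**(B)** *If triples $T_i$ of distinct cores converge to $T$, then $D(T_i)-D(T)$ is balanced for all large $i$.*

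Suppose not. Pass to a subsequence on which $D(T_i)$ is constant and the difference is unbalanced. If an entry of $T$ is a core, the corresponding entry of $T_i$ eventually equals it. Two of the three differences then vanish by separate continuity, a contradiction.

So $T=(u_1,u_2,u_3)$ has no entry in $P$. Write $T_i=(p_{i1},p_{i2},p_{i3})$. For large $i$ we have $D(p_{ij},u_l)=D(u_j,u_l)$ for all $j,l$. Select such triples successively, so that each new $p_{il}$ agrees with $u_l$ at all cores of the earlier triples. They form a stack with $B_{jl}=D(u_j,u_l)$, again a contradiction.

(3) *Extending balance to a neighborhood.* A *correction* is a continuous symmetric function $R:K\times K\to\mathbb Z$. Call a closed set $L\subseteq K$ *tame* if, for some correction $R$, the function $D-R$ is balanced on all triples of distinct cores in some neighborhood of $L$. By (A), $D-R$ is then balanced on all proper triples in $L$. We prove a converse.

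**(C)** *If $L$ is closed, $R$ is a correction, and $E=D-R$ is balanced on all proper triples in $L$, then $L$ is tame.*

Take the closure of the set of triples of distinct cores on which $E$ is unbalanced, and let $Y$ be its intersection with $L^3$. If $Y$ is empty, then $L$ is tame by compactness. Every $T\in Y$ is proper, because cores are isolated. Furthermore,
$$E(T)\ne(0,0,0)\qquad(T\in Y). \tag{4}$$
Indeed, let $T_i\to T$ be unbalanced triples of distinct cores. If $E(T)$ vanished, continuity of $R$ would give $E(T_i)=D(T_i)-D(T)$ for large $i$, contrary to (B).

The relation "$x=y$ or $E(x,y)\ne0$" is an equivalence relation on $L$. Call a class a *block* if $E$ is nonzero on some proper pair in it. For a point $x\notin P$ of a block we have $E(x,x)>0$. This follows from the triple $(x,x,y)$ if the block has another point $y$, and from $(x,x,x)$ otherwise. So $E$ is nonzero on every proper pair in a block.

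Call a block *active* if it contains two of the three entries of some triple in $Y$. By (4), there is an active block whenever $Y$ is nonempty.

*There are only finitely many active blocks.* Otherwise choose $(u_i,v_i,w_i)\in Y$ with $u_i,v_i\in H_i$, where the blocks $H_i$ are distinct. A subsequence converges to some $(u,v,w)\in Y$. Each $y\in L$ lies in at most one $H_i$, so $E(u_i,y)=E(v_i,y)=0$ for large $i$. Hence $E(u,y)=E(v,y)=0$ for all $y\in L$. This contradicts (4).

For each active block $H$, fix $u\in H$ and define
$$\sigma_H(u)=1,\qquad \sigma_H(y)=\operatorname{sgn}E(u,y)\quad(y\in K\setminus\{u\}).$$
This function is continuous, since either $u$ is isolated or $E(u,u)>0$. On $L$ it is nonzero exactly on $H$. The product condition gives $\operatorname{sgn}E(y,z)=\sigma_H(y)\sigma_H(z)$ for every proper pair in $H$. Define a new correction
$$R'(y,z)=R(y,z)+\sum_{H\text{ active}}\sigma_H(y)\sigma_H(z),$$
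and let $E'$ and $Y'$ be the corresponding objects.

On proper pairs of $L$, this change lowers $|E|$ by one inside active blocks, reverses no sign, and alters nothing else. So $E'$ is balanced on all proper triples in $L$. Each new block is either an old inactive block or a subset of an old active block.

*An old inactive block stays inactive.* Suppose $(u,v,w)\in Y'$ with $u,v$ in such a block. Every $\sigma_H$ vanishes near $u$ and near $v$. Thus $E'=E$ on all triples near $(u,v,w)$, which gives $(u,v,w)\in Y$, a contradiction.

The largest value of $|E|$ on proper pairs in active blocks is a positive integer. We have shown that the change either lowers it or leaves no active block. After finitely many repetitions there is no active block, so $Y$ is empty. This proves (C).

(4) *Proving that $K$ is tame.* Suppose it is not. The intersection of a chain of closed sets that are not tame is not tame, because every neighborhood of the intersection contains a member of the chain. By Zorn's lemma there is a minimal closed set $L$ that is not tame. It is nonempty, countable and compact, so it has a point $x$ that is isolated in $L$.

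The closed set $L\setminus\{x\}$ is tame, with some correction $R$. Choose an open and closed set $Q\subseteq K$ with $Q\cap L=\{x\}$, and define a symmetric function by
$$R'(y,z)=\begin{cases}R(y,z),&y,z\notin Q,\\ D(x,z),&y\in Q,\ z\notin Q,\\ D(x,x),&y,z\in Q.\end{cases}$$
This is a correction. The function $D-R'$ vanishes on all pairs of $L$ that contain $x$, and equals $D-R$ on the other pairs of $L$. It is therefore balanced on all proper triples in $L$. By (C), $L$ is tame, a contradiction.

So some correction $R$ makes $D-R$ balanced on all triples of distinct cores. It is bounded and depends on finitely many coordinates. Taking these coordinates as anchors shows that some $\varphi_k$ holds, contrary to step (1). □

The converse is elementary.

**Proposition 6.** *An obstruction of length $t>2\kappa^3$ has no decomposition with $\kappa$ types.*

*Proof.* We use two consequences of the definition of balance.

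(i) If $(\rho,\rho,\rho)$ and $(\rho,a,a)$ are balanced, then $\rho\ge|a|$.

(ii) If $(\rho,a,b)$ is balanced and $\rho\ge\max(|a|,|b|)$, then $a=b$.

Suppose a decomposition exists. Three indices of the obstruction carry the same sequence of types; call them $1<2<3$. On these indices, $U$ has the same form as $D$, with shifted parameters. The differences $a-b$ and $A-B$ are unchanged. We now use the parameters of $U$.

For a ladder, put $\rho=U(p_1,p_2)$. Applying (i) to the triples $p_1p_2p_3$, $p_1p_2q_2$ and $p_2p_3q_1$ gives $\rho\ge\max(|a|,|b|)$. Applying (ii) to $p_1p_2q_1$ gives $a=b$, a contradiction.

For a stack, (i) gives $B_{jj}\ge|B_{jl}|$. The triples $(B_{jj},A_{jl},B_{jl})$ and $(B_{ll},A_{jl},B_{jl})$ are balanced. So whenever $A_{jl}\ne B_{jl}$, fact (ii) and balance give
$$|A_{jl}|>|B_{jl}|=B_{jj}=B_{ll},\qquad A_{jl}B_{jl}\ge0.$$
At least two of the three differences are nonzero, so all $B_{jj}$ equal one number $\rho$. Since $(A_{12},A_{13},A_{23})$ is balanced, all its absolute values exceed $\rho$, and the display applies to all three pairs. Subtracting $B$ thus lowers each absolute value by $\rho$ and preserves the signs. The resulting triple is balanced, a contradiction. □

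### 4.4. Complexity Analysis of an Arbitrary Hereditary Class

**Theorem 7.** *Let $V$ be a finite set of integers and let $\mathcal C$ be a hereditary class of clusters with costs in $V$. The following are equivalent.*

*(a) The class $\mathcal C$ contains no entire family of ladders or stacks.*

*(b) For some $\kappa$, every cluster in $\mathcal C$ has a decomposition with $\kappa$ types.*

*If they hold, UCNTAP($\mathcal C$) reduces in polynomial time to Exact Matching and can be solved exactly in randomized polynomial time. Otherwise it is strongly NP-hard. If $\mathcal C$ is given by finitely many forbidden subclusters, it is decidable which case holds.*

*Proof.* Proposition 6 shows that (b) implies (a). Suppose (a) holds. There are finitely many families, and each obstruction contains the shorter ones of its family. So for some $t$, no cluster in $\mathcal C$ contains an obstruction of length $t$. Theorem 5 gives (b) with $\kappa=(|V|+1)^k$.

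We find a decomposition by trying all $N^k$ choices of anchors and the constantly many matrices $r$, checking all triples each time. Theorem 4 then applies. If (a) fails, Theorem 1 or Theorem 2 applies.

Finally, suppose each forbidden subcluster has at most $h$ cores. Any $h$ cores of an obstruction also occur, with the same costs, in the member of its family of length $h$. It therefore suffices to test the finitely many obstructions of that length. □

## 5. Discussing Solutions to the UCNTAP

For a cluster of identical nodes, the classification needs no randomization.

**Corollary 8.** *Fix a node with integer core-to-core cost matrix $A$ and an integer internode cost $c_0$. On clusters built from any number of copies of this node, the UCNTAP is solvable in deterministic polynomial time if the matrix with entries $A(p,q)-c_0$ is balanced. Otherwise it is strongly NP-hard.*

*Proof.* In the first case $D-c_0$ is balanced, since a triple that does not lie in one node has at least two zero entries. Theorem 4 applies with $\kappa=1$. In the second case, the same unbalanced triple of cores in every node forms a stack with all $B_{jl}=c_0$. Theorem 2 applies after the other cores are made ineligible. □

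With a single intranode cost $I_0$, the condition says that $I_0\ge c_0$ or that a node has at most two cores. Other tractable nodes mix contention with fast communication. For example, take two sockets of any size, with cost $c_0+2$ within a socket and $c_0-1$ between the sockets. The triples of $A-c_0$ are $(2,2,2)$ and $(2,-1,-1)$, and both are balanced.

The use of Exact Matching in Theorem 7 cannot be avoided.

**Proposition 9.** *There is a class satisfying (b) for which the UCNTAP is equivalent to Exact Matching under deterministic polynomial-time Turing reductions.*

*Proof.* Take dual-core nodes, each colored red or blue, and their subclusters. Put
$$D(p,q)=1+2\,[p,q\text{ both red}]-[p,q\text{ on the same node}].$$
This is a decomposition with two types, so Theorem 7 gives one reduction.

Conversely, take a red and blue graph on $n$ vertices and a target $\ell$. Make a node of the same color for each edge, and label its two cores with the endpoints. Each vertex is a task, eligible for the cores bearing its label. It costs $1-4\ell$ on a red core and $0$ on a blue one.

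An assignment with $n_r$ tasks on red cores and $f$ full nodes costs
$$\binom n2+(n_r-2\ell)^2-4\ell^2-f.$$
Since $f\le n/2$, the optimum equals $\binom n2-4\ell^2-n/2$ exactly when there is a perfect matching with $\ell$ red edges. □

The classification also holds when the used cores must form a matroid base.

**Corollary 10.** *Let $\mathcal C$ be as in Theorem 7. Given $D\in\mathcal C$, integers $e_p$ in unary, and a rational matrix with columns indexed by $P$, consider minimizing*
$$\sum_{p\in X}e_p+\sum_{\{p,q\}\subseteq X}D(p,q)$$
*over the column bases $X$. If (a) holds, this can be done in randomized polynomial time. Otherwise it is strongly NP-hard, even when the bases are the spanning trees of a multigraph.*

*Proof.* In Theorems 1 and 2, the cores are divided into disjoint sets. From each set we use either one core or all but one. These are the spanning trees of a bundle of parallel edges and of a cycle, respectively. Joining these graphs at a common vertex proves hardness.

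For the algorithm we use the algebraic method of [19]. We may assume that the given matrix $F$ has independent rows. Build $G_b$ as in steps (2)–(4) of Theorem 4, and let $w_p$ be the final weight of a task edge at $a_p$. Delete the task vertices.

Let $T$ be the skew-symmetric Tutte matrix of the remaining graph, with entry $\pm\zeta_f\theta^{w_f}$ for an edge $f$, where $\zeta_f$ and $\theta$ are indeterminates. Let $F'$ have column $\theta^{w_p}F_p$ at $a_p$ and zero columns at the other vertices. Then
$$\operatorname{Pf}\begin{pmatrix}0&F'\\-F'^{\mathsf T}&T\end{pmatrix}
=\sum_{X\text{ a base}}\pm\,\theta^{w(X)}\det F_X\cdot\operatorname{Pf}T_{-X},$$
where $T_{-X}$ omits the vertices $a_p$ with $p\in X$, and Pfaffians of odd order are zero.

A monomial in the $\zeta_f$ determines its matching and hence $X$, so no terms cancel. The powers of $\theta$ that occur are therefore exactly the attainable weights. Random substitution for the $\zeta_f$ and interpolation in $\theta$ find them with high probability. We finish as in Theorem 4. □

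## 6. Conclusions

We have classified the UCNTAP on every hereditary class of clusters with finitely many integer communication costs, assuming one task per core and integer execution costs. The results are that (1) arbitrarily long ladders or stacks make the problem strongly NP-hard; (2) every other class consists of signed hierarchies corrected by boundedly many core types, and is solvable in randomized polynomial time; and (3) all these tractable classes have deterministic polynomial algorithms if and only if Exact Matching has one.

Two limitations remain. The proof of Theorem 5 gives no explicit bound on the number of anchors, and hence none on the exponent of the running time. The classification also does not cover classes with infinitely many distinct costs, such as meshes with hop distances.
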